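# Sharp Splitting Conditions and Full-Sample Power for Goodness-of-Fit Assessment of General Learning Procedures in High Dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A black-box learner can be assessed by training it on one part of a sample and computing the cumulative covariance of its residuals on the other. For a learner with convergence rate $r$, He, Chen, and Zhu (2025) require a test set of size $n_2=o(r^{-1})$, and later work reaches $o(r^{-2})$ with a kernel statistic. We show that, for $p$ weakly dependent predictors, the exact condition is $n_2=o(p^{1/2}r^{-2})$. We then average the statistic over random splits. The average behaves as though all $n$ observations were test data, even when each fit leaves out a vanishing fraction of them. It is asymptotically standard normal for all learners with rate $r$ if and only if $nr^2=o\{\min(p^{1/2},\,n_2,\,n_2p/n)\}$. No stability of the learner is assumed. The result yields a splitting ratio that does not depend on $r$, and a test whose local power is optimal, including the constant. We also correct two statements in the earlier theory.

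**KEYWORDS** Cumulative covariance; Data splitting; Degenerate U-statistic; General learning procedures; Model checking

## 1. Introduction

Flexible learners are usually compared by their prediction errors. These errors include an unknown noise variance, so they do not reveal how close a fit is to the regression function. A goodness-of-fit test addresses this question by searching held-out residuals for remaining signal. Its user must decide how many observations to hold out. A small test set gives little power, whereas a large one weakens the learner and may expose estimation errors that the null hypothesis permits.

Consider a sparse linear model with $p\asymp n$, fitted with squared error $r^2\asymp\log n/n$. The theory of He, Chen, and Zhu (2025), hereafter HCZ, permits only $o\{(n/\log n)^{1/2}\}$ test observations. Our results permit a test set of order $n$. They also show that repeatedly leaving out $n_2$ observations reproduces the statistic based on all $n$ true errors, provided that $n_2/\log n\to\infty$. Table 1 gives the general comparison.

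**Table 1.** Conditions for the limiting null distribution. The last two rows concern weakly dependent predictors.

| Result | Condition | Type | Effective test size |
|---|---|---|---|
| HCZ, Theorem 1 | $n_2r=o(1)$ | sufficient (see Model 2) | $n_2$ |
| Liu, Yang, and Xu (2026), Theorem 3.1 | $n_2r^2=o(1)$ | sufficient | $n_2$ |
| Theorem 1 | $n_2r^2=o(p^{1/2})$ | necessary and sufficient | $n_2$ |
| Theorem 3 | $nr^2=o\{\min(p^{1/2},n_2,n_2p/n)\}$ | necessary and sufficient | $n$ |

Zhang, Ding, and Yang (2023) formulated the assessment problem for classifiers. HCZ extended it to high-dimensional regression using the statistic of Li et al. (2023). Liu, Yang, and Xu (2026) obtained the condition $n_2=o(r^{-2})$ for a kernel statistic that can also detect interactions. In a related two-sample problem, Yan et al. (2025) tolerate errors of order $o(n^{-1/4})$ by using only $O(n)$ pairs of residuals. Escanciano (2026) obtained oracle equivalence from orthogonal moments and a fixed number of folds, but that test concerns a model class rather than a given learner. Our single-split analysis uses the Hoeffding decomposition in the manner of Li et al. (2023). It is close in spirit to Shi et al. (2023), who study split-sample quadratic forms in partially linear models.

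Averaging over random splits is the device of Monte Carlo cross-validation (Shao 1993). Limit theory for overlapping splits commonly assumes stability (Bayle et al. 2020; Chen and Lei 2026). Fava (2025) avoids stability for split-sample averages and related estimators. Our statistic is degenerate, and averaging reduces its standard deviation by the factor $n/n_2$, which may diverge. The effect of the learner must be controlled on this smaller scale.

We make three contributions. (a) For one split, we give necessary and sufficient conditions for asymptotic normality and for consistency. (b) Our main result, Theorem 3, gives the exact condition under which the averaged statistic is valid for arbitrary learners. (c) We deduce the smallest test set that imposes no extra restriction on the learner, and prove optimality of the local power.

Section 2 treats one split and Section 3 treats multiple splits. Section 4 contains examples, and Section 5 concludes. All proofs are in the Appendix.

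Limits are taken as $n,n_2,p\to\infty$, and the distribution may change with $n$. We write $[n]=\{1,\ldots,n\}$ and $(n)_k=n(n-1)\cdots(n-k+1)$. A sum over $(i,j,\ldots)$ runs over ordered tuples of distinct indices. The $L_q$ norm is $\|\cdot\|_q$. Constants in $\lesssim$ and $\asymp$ depend only on the bounds in the assumptions in force. Finally, $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 2. Methodology

### 2.1. Problem Formulation

The sample $\mathcal D_n$ consists of $n$ independent copies of $(\mathbf x,Y)$, where
$$Y=m(\mathbf x)+\epsilon,\qquad E(\epsilon\mid\mathbf x)=0,\qquad \mathbf x=(X_1,\ldots,X_p)^\top .$$
Each $X_k$ has a continuous distribution function $F_k$, and $U_k=F_k(X_k)$. The response may be binary.

A *learner* is any measurable rule that maps a training sample, and possibly an independent random seed, to a function $\hat m$. For a test set $B\subset[n]$ of size $n_2$, we train on the other $n_1=n-n_2$ observations. The error of the fit is $\delta=m-\hat m$, and the test residuals are $\varepsilon_i=\epsilon_i+\delta(\mathbf x_i)$ for $i\in B$.

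The null hypothesis of HCZ is $H_0:\|\delta\|_\infty=O_p(r)$, where $r=r_{n_1}\to0$. Their alternative $H_1$ requires $|\delta|$ to be at least of order $r^{(a)}\gg r$ on a set whose probability is bounded away from zero. Our results need only integrated norms of $\delta$, so they also cover linear fits with unbounded predictors.

### 2.2. Cumulative Covariance Revisited

Let $\xi(\mathbf x,\mathbf t)\in\mathbb R^p$ have entries $I(X_k<t_k)-F_k(t_k)$, and put $\xi_{iq}=\xi(\mathbf x_i,\mathbf x_q)$. For a function $f$ of one observation, define
$$a_f(\mathbf t)=E\{f\,\xi(\mathbf x,\mathbf t)\},\qquad \theta(f)=E\|a_f(\mathbf x)\|^2=\sum_{k=1}^p\mathrm{CCov}(f\mid X_k).$$
Given the fit, $\theta(\varepsilon)=\theta(\delta)$. The associated kernel is
$$W_{12}=W(\mathbf x_1,\mathbf x_2)=E(\xi_{13}^\top\xi_{23}\mid\mathbf x_1,\mathbf x_2)=\frac12\sum_{k=1}^pK_1(U_{1k},U_{2k}),$$
where $K_1(u,v)=u^2+v^2-2\max(u,v)+2/3$. Let $\mathcal W$ be its integral operator, with largest eigenvalue $\lambda$. Then $\theta(\delta)=E(\delta\,\mathcal W\delta)\le\lambda\|\delta\|_2^2$. Set
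$$\nu^2=EW_{12}^2,\qquad \sigma^2=E(\epsilon_1\epsilon_2W_{12})^2,\qquad \kappa^2=E(\xi_{13}^\top\xi_{23})^2,\qquad d=\nu^2/\lambda^2 .$$
We regard $d$ as an effective dimension. Dependence among the predictors is measured by
$$\Lambda=\sup_{\mathbf t}\lambda_{\max}[\mathrm{cov}\{\xi(\mathbf x,\mathbf t)\}].$$

We also use the norm $\|f\|_w=[E\{f^4w(\mathbf x)\}]^{1/4}$, where
$$3w(\mathbf x_1)=1+E(W_{12}^2\mid\mathbf x_1)/\nu^2+E\{(\xi_{13}^\top\xi_{23})^2\mid\mathbf x_1\}/\kappa^2 .$$
Since $Ew=1$, we have $\|f\|_4\lesssim\|f\|_w\le\|f\|_\infty$. If $\Lambda=O(1)$, Lemma 1 in the Appendix gives
$$\lambda\asymp1,\qquad d\asymp\nu^2\asymp\kappa^2\asymp p,\qquad \|f\|_w\asymp\|f\|_4. \tag{2.1}$$

### 2.3. Test Statistic

For distinct $i,s\in B$, let
$$\hat W_{is}=\frac1{(n_2-2)_3}\sum_{(j,l,q)\subset B\setminus\{i,s\}}(\xi_{iq}-\xi_{jq})^\top(\xi_{sq}-\xi_{lq}).$$
The unknown $F_k$ cancel in these differences. Define
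$$T=\frac1{(n_2)_2}\sum_{(i,s)}\varepsilon_i\varepsilon_s\hat W_{is},\qquad \hat S^2=\frac1{(n_2)_2}\sum_{(i,s)}(\varepsilon_i\varepsilon_s\hat W_{is})^2,\qquad Z=\{(n_2)_2/2\}^{1/2}\,T/\hat S .$$
By antisymmetry, $T$ is exactly the statistic (2.6) of HCZ. Up to a factor tending to one, their variance estimator $S^2$ replaces $\hat W_{is}$ by $\tilde W_{is}$. The latter is $W_{is}$ with the test-set empirical distribution functions in place of the $F_k$.

For an index set $A$ of size $b$, the oracle versions are
$$T^0_A=\frac1{(b)_2}\sum_{(i,s)\subset A}\epsilon_i\epsilon_sW_{is},\qquad Z^0_A=\{(b)_2/2\}^{1/2}T^0_A/\sigma .$$

**Assumption 1.** There are constants $c,C>0$ with $\mathrm{var}(\epsilon\mid\mathbf x)\ge c$ and $E(\epsilon^4\mid\mathbf x)\le C$ almost surely.

**Assumption 2.** $d\to\infty$ and $EW_{12}^4=o(n_2\nu^4)$.

These are equivalent to the first two assumptions of HCZ, because $\lambda^4\le\mathrm{tr}(\mathcal W^4)\le\lambda^2\nu^2$.

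**Assumption 3.** Either (a) $p=o(n_2\nu)$, or (b) $\Lambda=O(1)$.

Part (a) holds under any dependence if $p=o(n_2^2)$. Part (b) is what we call weak dependence, and it allows any growth of $p$. Model 2 shows that a restriction such as (a) is needed when $S$ is used.

**Theorem 1 (Asymptotic behavior under $H_0$).** Suppose that Assumptions 1–3 hold and $\|\delta\|_w=o_p(1)$. With $\mu=\{(n_2)_2/2\}^{1/2}\theta(\delta)/\sigma$,
$$Z=Z^0_B+\mu+o_p(1+\mu),\qquad Z^0_B\xrightarrow{d}\mathcal N(0,1).$$
Moreover, the following statements hold.

1. $Z\xrightarrow{d}\mathcal N(0,1)$ if and only if $n_2\theta(\delta)/\nu\xrightarrow{p}0$. It suffices that $\|\delta\|_2=O_p(r)$ and $n_2=o(d^{1/2}r^{-2})$.
2. Under Assumption 3(b), $Z\xrightarrow{d}\mathcal N(0,1)$ for all learners satisfying $H_0$ if and only if $n_2=o(p^{1/2}r^{-2})$.
3. Under Assumption 3(a), the conclusions are unchanged if $S$ replaces $\hat S$.

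The admissible test set is thus larger than that of HCZ by the factor $d^{1/2}/r$. The same quantity $\theta(\delta)$ determines consistency.

**Theorem 2 (Asymptotic behavior under alternatives).** Suppose that Assumptions 1–3 hold and $\|\delta\|_w=O_p(1)$. Then $|Z|\xrightarrow{p}\infty$ if and only if $n_2\theta(\delta)/\nu\xrightarrow{p}\infty$, and in that case $Z\xrightarrow{p}+\infty$. Under Assumption 3(a), $S$ may replace $\hat S$.

## 3. Implementation of the Test Statistic

### 3.1. Combining Results from Multiple Splitting

Draw test sets $B_1,\ldots,B_M$ of size $n_2$ independently and uniformly, with a fresh seed for each fit. Let $\delta_v$, $T_v$, and $\hat S_v$ correspond to $B_v$. Define
$$\bar T=\frac1M\sum_{v=1}^MT_v,\qquad \bar S^2=\frac1M\sum_{v=1}^M\hat S_v^2,\qquad \bar Z=\{(n)_2/2\}^{1/2}\,\bar T/\bar S,$$
and reject when $\bar Z>z_\alpha$. The normalization now uses the full sample size $n$.

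Rare bad fits can affect an average, so we express the rate through a moment. Let $\mathcal L(r)$ be the class of learners with $E\|\delta\|_4^4\le r^4$, where the expectation is over the training sample and the seed. Put
$$\eta=\frac{n^2r^2}{n_2\min(n,p)},\qquad \bar\mu=\frac{\{(n)_2/2\}^{1/2}}{\sigma M}\sum_{v=1}^M\theta(\delta_v).$$

**Theorem 3 (Full-sample behavior and its exact range).** Suppose that Assumptions 1, 2, and 3(b) hold, $n_2\le n/2$, $Mn_2^2/n^2\to\infty$, and $r\to0$.

1. If $\eta\to0$, then for every sequence of learners in $\mathcal L(r)$,
$$\bar Z=Z^0_{[n]}+\bar\mu+o_p(1+\bar\mu),\qquad Z^0_{[n]}\xrightarrow{d}\mathcal N(0,1).$$
2. $\bar Z\xrightarrow{d}\mathcal N(0,1)$ for every sequence of learners in $\mathcal L(r)$ if and only if
$$nr^2=o\{\min(p^{1/2},\;n_2,\;n_2p/n)\}. \tag{3.1}$$
Necessity holds for each sequence of distributions satisfying the assumptions. It holds even among deterministic, permutation-symmetric learners with $\|\delta\|_\infty\le r$ for every training sample.

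For fits of the same quality, the shift $\bar\mu$ is about $n/n_2$ times the shift $\mu$ of one split. The first term in (3.1) controls the bias. The other two control the dependence that arises because each observation is used for both training and testing.

**Remark 1.** Jensen's inequality bounds an average over splits by a single split, as in Blum, Kalai, and Langford (1999). Here that argument would require $n_2\gg nr$. In the example of Section 1, it gives $n_2\gg(n\log n)^{1/2}$, whereas (3.1) gives $n_2\gg\log n$. Our proof instead groups together the test sets that differ in one index. It bounds the resulting sum uniformly over the values that the different fits can take.

### 3.2. Choice of the Splitting Ratio

Let $n_2^*=\max(p^{1/2},\,np^{-1/2})$. Condition (3.1) can be written as $nr^2=o\{p^{1/2}\min(1,n_2/n_2^*)\}$. This gives the following rule, which does not involve the unknown rate.

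**Corollary 4 (Smallest sufficient test set).** In the setting of Theorem 3, let $p=o(n^2)$, so that $n_2^*=o(n)$. Then $\bar Z$ is asymptotically standard normal throughout $\mathcal L(r)$, for every $r$ with $nr^2=o(p^{1/2})$, if and only if $n_2\gtrsim n_2^*$.

A slightly larger test set gives optimal power. Fix $\mu_0>0$ and the distributions of the predictors. Call a sequence of models and learners a *$\mu_0$-alternative* if Assumption 1 holds, the learners belong to $\mathcal L(r)$, and $\bar\mu\xrightarrow{p}\mu_0$.

**Proposition 5 (Optimal local power).** In the setting of Corollary 4, let $n_2/n_2^*\to\infty$. Take any $r$ with $nr^2/p^{1/2}\to\infty$ and $\eta\to0$.

1. The test based on $\bar Z$ has limiting power $\Phi(\mu_0-z_\alpha)$ against every $\mu_0$-alternative.
2. Consider any test of the learner $\hat m\equiv0$ that has asymptotic level $\alpha$ when $Y\sim\mathcal N(0,1)$ is independent of $\mathbf x$. Against some $\mu_0$-alternative with this learner, its power is at most $\Phi(\mu_0-z_\alpha)+o(1)$.

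## 4. Examples

**Model 1 (Gaussian predictors).** Let $\mathbf x\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, where the correlation matrix $\boldsymbol\Sigma$ has bounded spectral norm. This includes all the predictor designs simulated in Section 4 of HCZ.

The Hermite expansion gives $\mathrm{cov}\{\xi(\mathbf x,\mathbf t)\}=\sum_{j\ge1}\mathbf D_j\boldsymbol\Sigma^{\circ j}\mathbf D_j$. Here $\circ j$ denotes an entrywise power, and the diagonal matrices $\mathbf D_j$ satisfy $\sum_j\mathbf D_j^2\preceq\mathbf I_p/4$. Schur's inequality $\|\boldsymbol\Sigma^{\circ j}\|\le\|\boldsymbol\Sigma\|$ yields $\Lambda\le\|\boldsymbol\Sigma\|/4$. Also, $W_{12}$ is a centered $O(p^{1/2})$-Lipschitz function of $(\mathbf x_1,\mathbf x_2)$, so Gaussian concentration gives $EW_{12}^4\lesssim p^2$. Thus Assumptions 2 and 3(b) hold with no relation between $p$ and $n_2$.

**Model 2 (The plug-in variance estimator).** Let $\boldsymbol\Sigma=\mathbf I_p$, let $\epsilon$ be an independent random sign, and let $\hat m=m$. For two distinct random ranks $R,R'$ in $[b]$, with $b=n_2$, we have $ER^2=(b+1)(2b+1)/6$ and $E\max(R,R')=2(b+1)/3$. Hence the average of $\tilde W_{is}$ over all pairs is exactly $-p(b-1)/(6b^2)$. Since $\sigma^2=p/90$,
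$$S^2/\sigma^2\ge\{5/2+o(1)\}\,p/n_2^2 .$$
If $p/n_2^2\to\infty$, the statistic standardized by $S$ tends to zero in probability, although all the assumptions of Theorem 1 of HCZ hold. That theorem therefore needs a restriction on $p$. The statistic standardized by $\hat S$ remains asymptotically standard normal.

**Model 3 (Undetected alternatives).** Let $\boldsymbol\Sigma=\mathbf I_p$, $p=o(n_2^2)$, and $\hat m\equiv0$. If $m(\mathbf x)=\mathrm{sign}(X_1X_2)$, then $|\delta|=1$ but $\theta(\delta)=0$, and the test is inconsistent. If $m(\mathbf x)=r^{(a)}\mathrm{sign}(X_1)$ with $r^{(a)}\le1$, then $\theta(\delta)=(r^{(a)})^2/12$. Consistency then holds exactly when $n_2(r^{(a)})^2/p^{1/2}\to\infty$. Thus the condition $n_2r^{(a)}\to\infty$ in Theorem 2 of HCZ is not sufficient.

## 5. Conclusion

We have determined the exact range of splitting ratios for the cumulative covariance assessment, both for one split and for an average over splits. Within that range, an arbitrary learner can be trained on almost the whole sample and tested with the precision of the whole sample. The cost is that the number of refits must be of larger order than $(n/n_2)^2$.

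Two limitations remain. The statistic detects only errors with a marginal effect, and our multiple-split theory requires weak dependence. Extending (3.1) to kernels that detect interactions is a natural next step.

## Appendix: Proofs

Write $b=n_2$, $\mathbf z_i=(\mathbf x_i,\epsilon_i)$, $f_i=f(\mathbf z_i)$, and $\varsigma^2(\mathbf x)=\mathrm{var}(\epsilon\mid\mathbf x)$. Throughout, $g(\mathbf x)=\mathrm{sign}(U_1-1/2)$. Assumption 1 gives $\sigma\asymp\nu$.

### A.1. Moment Bounds

**Lemma 1.** We have $p/90\le\nu^2\le\kappa^2\le\min(4p\nu,\Lambda p)$ and $w\lesssim1+\Lambda$. Moreover, $\|a_f(\mathbf t)\|^2\le\Lambda\|f\|_2^2$ and $1/12\le\theta(g)\le\lambda\le\Lambda$.

*Proof.* Put $\Delta_{kl}(s,t)=\Pr(U_k<s,U_l<t)-st$. Expanding the squares gives
$$\nu^2=\sum_{k,l}\iint\Delta_{kl}^2,\qquad \kappa^2=\sum_{k,l}E\Delta_{kl}^2(U_k,U_l).$$
Each diagonal integral is $1/90$, and $\nu\le\kappa$ by Jensen's inequality.

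The function $\Delta_{kl}$ is 1-Lipschitz in each argument and vanishes on the boundary of the unit square. If $h=\sup|\Delta_{kl}|$, then $|\Delta_{kl}|\ge h/2$ on a square of side $h/2$. Thus $h^2\le4(\iint\Delta_{kl}^2)^{1/2}$, and the Cauchy–Schwarz inequality gives $\kappa^2\le4p\nu$.

Next, $E\{(\xi_{13}^\top\xi_{23})^2\mid\mathbf x_1,\mathbf x_3\}\le\Lambda p$, which bounds both $\kappa^2$ and $w$. The bound on $a_f$ is the Cauchy–Schwarz inequality, and it implies $\lambda\le\Lambda$. The first coordinate contributes $\int_0^1\min(t,1-t)^2dt=1/12$ to $\theta(g)$. ∎

Let $T_B(f,f')$ be the average, over ordered 5-tuples of distinct indices in $B$, of the kernel
$$h=f_1f'_2\,(\xi_{15}-\xi_{35})^\top(\xi_{25}-\xi_{45}).$$
This form is symmetric and bilinear, and adding a constant to either argument does not change it. We have
$$T=T_B(\epsilon,\epsilon)+2T_B(\epsilon,\delta)+T_B(\delta,\delta).$$

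**Lemma 2.** Fix $\delta$, and put $\rho=\|\delta\|_w$, $\theta=\theta(\delta)$, and $\chi=E\|a_\delta(\mathbf x)\|^4$. Under Assumption 1,
$$E\{T_B(\epsilon,\epsilon)-T_B^0\}^2\lesssim\kappa^2/b^3, \tag{A.1}$$
$$E\,T_B(\epsilon,\delta)^2\lesssim\frac{\lambda\theta}b+\frac{\rho^2\nu^2+\kappa\chi^{1/2}}{b^2}+\frac{\rho^2\kappa^2}{b^3}, \tag{A.2}$$
$$E\{T_B(\delta,\delta)-\theta\}^2\lesssim\frac{\rho^2\nu\theta+\chi}b+\frac{\rho^4\nu^2+\rho^2\kappa\chi^{1/2}}{b^2}+\frac{\rho^4\kappa^2}{b^3}, \tag{A.3}$$
$$E(\hat S-\sigma)^2\lesssim(\rho^2+\rho^4)\nu^2+(1+\rho^4)\frac{\kappa^2}b+\frac{EW_{12}^4}{b\nu^2}. \tag{A.4}$$
Under Assumption 3(b), the middle two bounds reduce to
$$E\,T_B(\epsilon,\delta)^2\lesssim\rho^2\Big(\frac1b+\frac p{b^2}\Big),\qquad E\{T_B(\delta,\delta)-\theta\}^2\lesssim\frac{\rho^2\nu}b\Big(\theta+\frac{\rho^2\nu}b\Big). \tag{A.5}$$

*Proof.* The definition of $w$ and the Cauchy–Schwarz inequality give, for all $f$ and $f'$,
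$$E(f_1f_2'W_{12})^2\le3\nu^2\|f\|_w^2\|f'\|_w^2,\qquad E(f_1f_2'\,\xi_{15}^\top\xi_{25})^2\le3\kappa^2\|f\|_w^2\|f'\|_w^2. \tag{A.6}$$
Using this also with $f=1$ or $f'=1$, we get $Eh^2\lesssim\kappa^2\|f\|_w^2\|f'\|_w^2$. Given $\mathbf z_1,\mathbf z_2$, the variable $\hat W_{12}$ is a U-statistic of order three with mean $W_{12}$. Hence
$$E\{f_1f_2(\hat W_{12}-W_{12})\}^2\lesssim\|f\|_w^4\,\kappa^2/b. \tag{A.7}$$
Given the predictors, the products $\epsilon_i\epsilon_s$ for different unordered pairs are uncorrelated. Thus (A.7) gives (A.1).

For (A.4), regard $\hat S$ as a normalized Euclidean norm and use the triangle inequality. First replace $\hat W$ by $W$ using (A.7), and then replace $\varepsilon$ by $\epsilon$ using (A.6). The resulting statistic $S_0^2$ has mean $\sigma^2$, and
$$E(S_0-\sigma)^2\le\mathrm{var}(S_0^2)/\sigma^2\lesssim EW_{12}^4/(b\nu^2).$$

For (A.2) and (A.3), we may center $\delta$, which increases $\rho$ by at most a constant factor. Take $f'=\delta$ and $f\in\{\epsilon,\delta\}$. The means of $h$ are $0$ and $\theta$, respectively. The variance formula of Hoeffding (1948) gives
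$$\mathrm{var}\,T_B(f,\delta)\lesssim\zeta_1/b+\zeta_2/b^2+Eh^2/b^3,\qquad \zeta_j=\max_{|J|=j}E\{E(h\mid\mathbf z_i,\,i\in J)\}^2 .$$
We also use the following fact. If $\mathbf v,\mathbf v'$ are independent and identically distributed in a Hilbert space, then for fixed $a$,
$$E\langle\mathbf v,a\rangle^2\le\|a\|^2\{E\langle\mathbf v,\mathbf v'\rangle^2\}^{1/2}. \tag{A.8}$$
This holds because the Hilbert–Schmidt norm bounds the operator norm. The conditional expectations of $h$ are as follows.

- For $J=\{1\}$ we obtain $f_1\mathcal W\delta(\mathbf x_1)$. If $f=\epsilon$, its second moment is $\lesssim\lambda\theta$. If $f=\delta$, apply (A.8) with $\mathbf v=\delta(\mathbf x)\xi(\mathbf x,\cdot)$ and $a=a_\delta$, and then (A.6). The second moment is $\lesssim\rho^2\nu\theta$. The case $J=\{2\}$ is the same if $f=\delta$, and gives zero if $f=\epsilon$.
- For any other singleton we obtain a conditional expectation of $a_f(\mathbf x_5)^\top a_\delta(\mathbf x_5)$. It vanishes if $f=\epsilon$, and has second moment at most $\chi$ if $f=\delta$.
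- For $J=\{1,2\}$ we obtain $f_1\delta_2W_{12}$, which is covered by (A.6).
- If $2\notin J$, we obtain a conditional expectation of $f_1(\xi_{15}-\xi_{35})^\top a_\delta(\mathbf x_5)$. Apply (A.8) given $\mathbf x_5$, followed by the Cauchy–Schwarz inequality and (A.6). The second moment is $\lesssim\|f\|_w^2\kappa\chi^{1/2}$. The case $1\notin J$ is symmetric or gives zero.

These bounds prove (A.2) and (A.3). Under Assumption 3(b), Lemma 1 gives $\chi\lesssim\rho^2\theta\lesssim\rho^4$, and (A.5) follows from (2.1). ∎

### A.2. Proofs of Theorems 1 and 2

*The oracle statistic.* We use Theorem 1 of Hall (1984). Let $H$ be a symmetric kernel, possibly depending on $b$, with $E(H_{12}\mid\mathbf z_1)=0$. If
$$E(H_{12}H_{23}H_{34}H_{41})+b^{-1}EH_{12}^4=o\{(EH_{12}^2)^2\},$$
then $\sum_{i<j\le b}H_{ij}$, divided by its standard deviation, tends to $\mathcal N(0,1)$. For $H_{12}=\epsilon_1\epsilon_2W_{12}$, the first term is $\mathrm{tr}\{(\varsigma\mathcal W\varsigma)^4\}\lesssim\lambda^2\nu^2$. Assumptions 1 and 2 therefore give the normal limits of $Z_B^0$ and $Z^0_{[n]}$.

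*The remainder.* Condition on the fit and suppose that $\rho\le\rho_0$ for a fixed $\rho_0$. Put $\Xi=\theta+\nu/b$. Under either part of Assumption 3, Lemma 1 gives $\kappa^2=o(b\nu^2)$. We claim also that $\chi/b=o(1)\Xi^2$, uniformly in $\delta$.

Under part (b), this follows from $\chi\lesssim\rho^2\theta$ and $\nu\to\infty$. Under part (a), regard the $k$th coordinate of $a_\delta$ as a function $a_k$ of $u=F_k(t_k)$. Then $a_k(0)=0$ and $a_k'(u)=E(\delta\mid U_k=u)-E\delta$. Hence $\sup a_k^2\le2\|a_k\|_2\|\delta\|_2$. Summing over $k$ gives $\sup_{\mathbf t}\|a_\delta(\mathbf t)\|^2\lesssim\rho(p\theta)^{1/2}$. Therefore
$$\chi/b\lesssim\rho\,\theta^{3/2}(p/b^2)^{1/2}=o(1)\,\theta^{3/2}(\nu/b)^{1/2},$$
which proves the claim.

Since $\lambda=o(\nu)$ and $\kappa\chi^{1/2}/b^2\le\kappa^2/b^3+\chi/b$, Lemma 2 now gives
$$E(T-T_B^0-\theta)^2\le o(1)\,\Xi^2+C_{\rho_0}\,\rho^2\,\Xi\,\nu/b. \tag{A.9}$$

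*Proof of Theorem 1.* If $\rho=o_p(1)$, then (A.4) gives $\hat S/\sigma\xrightarrow{p}1$, and (A.9) gives the expansion. Thus $\mu\xrightarrow{p}0$ implies normality.

Conversely, suppose that $Z\xrightarrow{d}\mathcal N(0,1)$. Then $\mu$ is tight. In any subsequential limit $(G,\mu_*)$ of $(Z_B^0,\mu)$, both $G$ and $G+\mu_*$ are standard normal. Since $\mu_*\ge0$, taking expectations gives $\mu_*=0$. The inequality $\theta\le\lambda\|\delta\|_2^2$ completes part 1. Part 2 follows from (2.1) and the learner with $\delta=rg$, for which $\theta\ge r^2/12$.

For part 3, consider one coordinate, in which observations $i$ and $s$ have ranks $R_i$ and $R_s$. Averaging over all $b^3$ triples in the definition of $\hat W_{is}$ changes the contribution of this coordinate by $O(1/b)$. The new contribution is
$$\frac1b\sum_{q=1}^b\Big\{I(R_i<q)-\frac{q-1}b\Big\}\Big\{I(R_s<q)-\frac{q-1}b\Big\}=\frac12K_1(R_i/b,R_s/b)+O(1/b),$$
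by a Riemann sum approximation. Thus $|\hat W_{is}-\tilde W_{is}|\lesssim p/b=o(\nu)$. It follows that $S-\hat S=o_p(\nu)$ whenever $\rho=O_p(1)$. ∎

*Proof of Theorem 2.* By (A.4), $\hat S=O_p(\nu)$. Assumption 1 and the Paley–Zygmund inequality give $E\{\min(\varepsilon^2,1)\mid\mathbf x\}\gtrsim1$, uniformly in $\delta$. Given the fit, the average of $\min(\varepsilon_i^2,1)\min(\varepsilon_s^2,1)W_{is}^2$ therefore has mean $\gtrsim\nu^2$. Its variance is $\lesssim EW_{12}^4/b=o(\nu^4)$. Together with (A.7), this shows that $\nu/\hat S=O_p(1)$.

With $t=b\theta/\nu$, (A.9) gives
$$bT/\nu=t\{1+o_p(1)\}+O_p(1+t^{1/2}).$$
Both implications follow. The statement about $S$ follows from $S-\hat S=o_p(\nu)$. ∎

### A.3. The Cross Term Averaged over All Splits

The next lemma uses Gaussian smoothing and a change of measure, a technique from PAC-Bayesian analysis (McAllester 2003; Oliveira 2016).

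**Lemma 3.** Let $y_1,\ldots,y_{n'}$ be independent copies of a random element $y$ of a separable Hilbert space. Suppose that $\|y\|^2\le n'\tau^2$, and that $E\langle u,y\rangle^2\le\tau^2$ whenever $\|u\|\le1$. Then
$$\mathcal M=\sup_{\|u\|\le1}\frac1{n'}\sum_{s=1}^{n'}|\langle u,y_s\rangle|^{4/3}\quad\text{satisfies}\quad E\mathcal M\lesssim\tau^{4/3}.$$

*Proof.* By monotone convergence, it suffices to consider finite dimensions. Fix $t\ge\tau$, and put $\beta=n'(\tau/t)^{3/2}$ and $\pi_u=\mathcal N(u,\beta^{-1}\mathbf I)$. Define
$$q(v)=\Pr(|\langle v,y\rangle|>t),\qquad \hat q(v)=\frac1{n'}\sum_sI(|\langle v,y_s\rangle|>t).$$
For each $v$, the binomial moment generating function gives $E\exp[n'\{\hat q(v)-2q(v)\}]\le1$. For $\|u\|\le1$, the Kullback–Leibler divergence of $\pi_u$ from $\pi_0$ is at most $\beta/2$. The entropy inequality therefore gives, simultaneously for all such $u$,
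$$n'\int(\hat q-2q)\,d\pi_u\le\beta/2+\log\int\exp\{n'(\hat q-2q)\}\,d\pi_0 .$$
The last term has nonpositive expectation, by Jensen's inequality.

Gaussian symmetry gives $\int\hat q\,d\pi_u\ge\hat q(u)/2$. Chebyshev's inequality and the Gaussian tail bound give
$$\int q\,d\pi_u\le4\tau^2/t^2+2\exp\{-\beta t^2/(8n'\tau^2)\}\lesssim(\tau/t)^{3/2}.$$
Hence $E\sup_{\|u\|\le1}\hat q(u)\lesssim(\tau/t)^{3/2}$. Integrating over $t$ yields
$$E\mathcal M\lesssim\tau^{4/3}+\int_\tau^\infty t^{1/3}(\tau/t)^{3/2}dt\lesssim\tau^{4/3}.\qquad ∎$$

Let $B$ now be a uniformly random test set, and let $\delta_B$ be the error of the fit trained outside it. Define $\bar C=E\{T_B(\epsilon,\delta_B)\mid\mathcal D_n\}$.

**Lemma 4.** Suppose that Assumptions 1 and 3(b) hold and $b\le n/2$. Every learner in $\mathcal L(r)$ satisfies
$$E|\bar C|\lesssim r\{(1+p/n)/b\}^{1/2}.$$
If $\|\delta_B\|_\infty\le r$ always, the same bound holds for $\|\bar C\|_{4/3}$.

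*Proof.* By linearity and Jensen's inequality, we may average $\delta_B$ over the seed. For a set $J$ of size $b-2$, put
$$y_J(\mathbf x)=\frac1{(b-2)_3}\sum_{(i,j,q)\subset J}\epsilon_i(\xi_{iq}-\xi_{jq})^\top\xi(\mathbf x,\mathbf x_q).$$
Interchanging $s$ and $l$ in the terms containing $\xi_{lq}$ shows that
$$T_B(\epsilon,\delta_B)=\frac1{(b)_2}\sum_{(s,l)\subset B}\{\delta_B(\mathbf x_s)-\delta_B(\mathbf x_l)\}\,y_{B\setminus\{s,l\}}(\mathbf x_s).$$
Thus $\bar C$ is the average, over $J$ and $l\notin J$, of
$$C_{J,l}=\frac1{n'}\sum_{s\notin J\cup\{l\}}c_s\,y_J(\mathbf x_s),\qquad c_s=\delta_{J\cup\{s,l\}}(\mathbf x_s)-\delta_{J\cup\{s,l\}}(\mathbf x_l),$$
where $n'=n-b+1\ge n/2$. The coefficients $c_s$ come from different fits, but none of them depends on the observations in $J$. Also, $Ec_s^4\le16r^4$.

Regard $y_J(\mathbf x)$ as an element of the Hilbert space $\mathcal H$ of square-integrable functions of $(\mathbf z_i)_{i\in J}$. The elements $y_J(\mathbf x_s)$ of $\mathcal H$ are independent and identically distributed.

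Let $a(\cdot)$ be any deterministic $\mathbb R^p$-valued function. The $\epsilon_i$ are uncorrelated given the predictors, so Jensen's inequality gives
$$E\Big\{\frac1{(b-2)_3}\sum_{(i,j,q)\subset J}\epsilon_i(\xi_{iq}-\xi_{jq})^\top a(\mathbf x_q)\Big\}^2\lesssim\frac\Lambda b\,E\|a(\mathbf x)\|^2 .$$
Taking $a=\xi(\mathbf x,\cdot)$ for fixed $\mathbf x$ yields $\|y_J(\mathbf x)\|_{\mathcal H}^2\lesssim p/b$. Next, for $\|u\|_{\mathcal H}\le1$, put $f(\mathbf x)=\langle u,y_J(\mathbf x)\rangle$ and take $a=a_f$. By Lemma 1,
$$\|f\|_2^2=\langle u,E\{f(\mathbf x)y_J(\mathbf x)\}\rangle\lesssim b^{-1/2}\|f\|_2,$$
so $\|f\|_2^2\lesssim1/b$. Lemma 3 therefore applies with $\tau^2\asymp(1+p/n)/b$.

Finally, duality and Hölder's inequality give
$$\{E(C_{J,l}^2\mid\mathbf z_i,\,i\notin J)\}^{1/2}=\Big\|\frac1{n'}\sum_sc_sy_J(\mathbf x_s)\Big\|_{\mathcal H}\le\Big(\frac1{n'}\sum_sc_s^4\Big)^{1/4}\mathcal M^{3/4}.$$
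Another use of Hölder's inequality gives $E|C_{J,l}|\le2r(E\mathcal M)^{3/4}\lesssim r\tau$. If $|c_s|\le2r$, the same display gives $E|C_{J,l}|^{4/3}\le(2r)^{4/3}E\mathcal M$. Averaging over $J$ and $l$ completes the proof. ∎

### A.4. Proof of Theorem 3

Put $N=\{(n)_2/2\}^{1/2}/\sigma\asymp np^{-1/2}$, and note that
$$Nr\{(1+p/n)/b\}^{1/2}\asymp\eta^{1/2}. \tag{A.10}$$
Define
$$R=\frac{2N}M\sum_vT_{B_v}(\epsilon,\delta_v),\qquad Q=\frac NM\sum_vT_{B_v}(\delta_v,\delta_v).$$

*Step 1: Decomposition.* We have $(\bar S-\sigma)^2\le M^{-1}\sum_v(\hat S_v-\sigma)^2$. Since $r\to0$, (A.4) gives $\bar S/\sigma\xrightarrow{p}1$.

Given $\mathcal D_n$, the splits are independent, and $T_{B_v}(\epsilon,\epsilon)$ has conditional mean $T_{[n]}(\epsilon,\epsilon)$. The mean squared Monte Carlo error is $\lesssim p/(Mb^2)=o(N^{-2})$. Applying (A.1) to $[n]$ therefore gives
$$N\bar T=Z_{[n]}^0+R+Q+o_p(1). \tag{A.11}$$
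In the same way, (A.5) gives
$$E(R-2N\bar C)^2\lesssim\eta/M+r^2n^2/(Mb^2), \tag{A.12}$$
which tends to zero if $\eta=O(1)$.

*Step 2: Sufficiency.* Let $\eta\to0$. Lemma 4, (A.10), and (A.12) show that $R=o_p(1)$.

Put $\theta_v=\theta(\delta_v)$, $D_v=T_{B_v}(\delta_v,\delta_v)-\theta_v$, and $s_v=\|\delta_v\|_w^2\nu/b$. With the convention $0/0=0$,
$$|D_v|\le\eta^{1/2}(\theta_v+s_v)+\eta^{-1/2}D_v^2/(\theta_v+s_v).$$
By (A.5), the last ratio has expectation $\lesssim Es_v$. Also, $N\,Es_v\lesssim nr^2/b\le\eta$. Hence
$$|Q-\bar\mu|\le\eta^{1/2}\bar\mu+O_p(\eta^{1/2}),$$
which proves part 1. Condition (3.1) says that $\eta\to0$ and $nr^2/p^{1/2}\to0$. Since $E\bar\mu\lesssim nr^2/p^{1/2}$, it is sufficient in part 2.

*Step 3: A consequence of validity.* Suppose that $\bar Z\xrightarrow{d}\mathcal N(0,1)$ for all deterministic symmetric learners with $\|\delta\|_\infty\le r$. Fix one of them. For $t\in[-1,1]$, the learner with error $t\delta$ belongs to the same class. By Step 1,
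$$Z_{[n]}^0+tR+t^2Q\xrightarrow{d}\mathcal N(0,1).$$
The cases $t=0,\pm1$ show that $(Z^0_{[n]},R,Q)$ is tight, and that every subsequential limit $(G,R_*,Q_*)$ is square integrable. The polynomial $E(G+tR_*+t^2Q_*)^2$ equals one on $[-1,1]$. Its quartic coefficient gives $Q_*=0$, and its quadratic coefficient then gives $R_*=0$. Thus every learner in the class satisfies
$$R\xrightarrow{p}0\quad\text{and}\quad Q\xrightarrow{p}0. \tag{A.13}$$

We contradict (A.13) when (3.1) fails. We may pass to subsequences and decrease $r$, since decreasing $r$ shrinks the class.

*Step 4: Necessity of $nr^2=o(p^{1/2})$.* Suppose that $nr^2/p^{1/2}$ is a positive constant, and take $\delta=rg$. The average $M^{-1}\sum_vT_{B_v}(g,g)$ has mean $\theta(g)\ge1/12$. By (A.5), its variance is at most
$$\mathrm{var}\,T_{[n]}(g,g)+M^{-1}\mathrm{var}\,T_B(g,g)\lesssim\nu/n+\nu^2/n^2.$$
This tends to zero because $\nu/n\asymp r^2$. Since $Nr^2\asymp1$, $Q$ does not tend to zero.

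*Step 5: Necessity of $\eta\to0$.* Suppose that $\eta$ is a positive constant. Lemma 4 shows that $N\bar C$ is bounded in $L_{4/3}$, and hence uniformly integrable. By (A.12) and (A.13), $NE|\bar C|\to0$ for every learner in the class.

We use learners that oscillate with the training sample. Unstable rules play a similar role in lower bounds for cross-validation (Kearns and Ron 1999; Nachum, Urbanke, and Weinberger 2025). Let $\Psi_A$ be a real symmetric statistic of the observations in $A$. Consider the two learners
$$\delta_B=rg\cos\Psi_{B^c},\qquad \delta_B=rg\sin\Psi_{B^c},$$
with averaged cross terms $\bar C_1$ and $\bar C_2$. Writing $\iota=\sqrt{-1}$, exchangeability gives
$$E\{\exp(\iota\Psi_{[n]})(\bar C_1-\iota\bar C_2)\}=r\Gamma,\qquad \Gamma=E[\exp\{\iota(\Psi_{[n]}-\Psi_{B^c})\}\,T_B(\epsilon,g)],$$
where we may take $B=[b]$. By (A.10), it is enough to choose $\Psi$ so that
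$$|\Gamma|\gtrsim\{(1+p/n)/b\}^{1/2}. \tag{A.14}$$

Let $e(\mathbf z)$ be any function of modulus one, and put $\varphi=Ee$. Conditioning on $\mathbf z_5$ in the kernel $h$ gives the identity
$$E\Big\{T_B(\epsilon,g)\prod_{i\in B}e_i\Big\}=\varphi^{b-5}E\big[e_5\{\varphi a_{\epsilon e}-E(\epsilon e)a_e\}^\top\{\varphi a_{ge}-E(ge)a_e\}\big], \tag{A.15}$$
with each $a_f$ evaluated at $\mathbf x_5$. Note that $a_f=a_{E(f\mid\mathbf x)}$ and $\|E(\epsilon e\mid\mathbf x)\|_2\lesssim\|e-1\|_2$. By Lemma 1, the modulus of (A.15) is therefore $\lesssim\|e-1\|_2$. Along a subsequence, one of two cases holds.

*Case 1: $p/n$ is bounded.* Take $\Psi_A=b^{-1/2}\sum_{i\in A}\epsilon_ig_i/\varsigma_i^2$. Then $\Gamma$ is (A.15) with $e=\exp(\iota b^{-1/2}\epsilon g/\varsigma^2)$. Taylor expansion and Assumption 1 give, uniformly in $\mathbf x$,
$$\varphi=1+O(b^{-1}),\qquad \|e-1\|_2=O(b^{-1/2}),\qquad E(\epsilon e\mid\mathbf x)=\iota b^{-1/2}g(\mathbf x)+O(b^{-1}).$$
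By Lemma 1, the two braces on the right of (A.15) equal $\iota b^{-1/2}a_g+O(b^{-1})$ and $a_g+O(b^{-1/2})$, uniformly in Euclidean norm. Hence
$$\Gamma=\varphi^{b-5}\{\iota b^{-1/2}\theta(g)+O(b^{-1})\}.$$
Since $|\varphi|^{b-5}\gtrsim1$, this proves (A.14).

*Case 2: $p/n\to\infty$.* Define the symmetric kernel
$$L_{12}=\epsilon_1\{g_2W_{12}-\mathcal Wg(\mathbf x_1)\}+\epsilon_2\{g_1W_{12}-\mathcal Wg(\mathbf x_2)\}.$$
It satisfies $E(L_{12}\mid\mathbf z_1)=0$, $EL_{12}^2\lesssim p$, and $EL_{12}^4=o(bp^2)$. Let $L_A=\sum_{\{i,j\}\subset A}L_{ij}$ and $\Psi_A=\gamma L_A$, where $\gamma=c_0(pnb)^{-1/2}$ and $c_0\in(0,1)$ is a small constant. Then
$$\Psi_{[n]}-\Psi_{B^c}=\gamma L_B+\Delta,\qquad \Delta=\gamma\sum_{i\in B}\sum_{j\notin B}L_{ij}.$$
Write $\exp\{\iota(\gamma L_B+\Delta)\}=\exp(\iota\Delta)+\iota\gamma L_B+\mathcal R$, where
$$|\mathcal R|\le\gamma|L_B|\,|\exp(\iota\Delta)-1|+\gamma^2L_B^2/2.$$
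We evaluate the three contributions to $\Gamma$.

First, condition on the observations outside $B$. Then $\exp(\iota\Delta)=\prod_{i\in B}e_i$ for a function $e$ of modulus one, and $E\|e-1\|_2^2\le\gamma^2nEL_{12}^2\lesssim1/b$. By the bound following (A.15), this contribution is $O(b^{-1/2})$. It is $o(\gamma p)$ because $p/n\to\infty$.

Second, degeneracy of $L$ gives $E\{L_BT_B(\epsilon,g)\}=\sum_{i<j\le5}E(L_{ij}h)$, where $h$ is the kernel of $T_B(\epsilon,g)$. Since $g^2=1$, the pair $\{1,2\}$ contributes
$$E(\varsigma_1^2W_{12}^2)-E\{\varsigma^2(\mathcal Wg)^2\}\gtrsim p.$$
For every other pair, $E(h\mid\mathbf z_i,\mathbf z_j)$ is either zero or a conditional expectation of $\epsilon_1(\xi_{15}-\xi_{35})^\top a_g(\mathbf x_5)$. Its second moment is $O(1)$, so the pair contributes $O(p^{1/2})$. Thus the second contribution has modulus $\gtrsim\gamma p$.

Third, a term in the expansion of $EL_B^4$ vanishes unless every index occurs at least twice. Terms with four distinct indices are at most $(EL_{12}^2)^2$ in absolute value. The other $O(b^3)$ terms are at most $EL_{12}^4$. Hence $\|L_B\|_4\lesssim bp^{1/2}$. We also have
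$$E|\exp(\iota\Delta)-1|^4\le4E\Delta^2\lesssim c_0^2,\qquad \gamma bp^{1/2}\le c_0 .$$
It follows that $\|\mathcal R\|_2\lesssim c_0^{1/2}\gamma bp^{1/2}$. Since $p\ge b$, (A.5) gives $\|T_B(\epsilon,g)\|_2\lesssim p^{1/2}/b$. The third contribution therefore has modulus $\lesssim c_0^{1/2}\gamma p$.

For small enough $c_0$, we conclude that $|\Gamma|\gtrsim\gamma p\asymp\{p/(nb)\}^{1/2}$. This proves (A.14) and the theorem. ∎

### A.5. Proof of Proposition 5

Part 1 follows from Theorem 3. For part 2 we use the classical mixture method for dense alternatives; see Ingster, Tsybakov, and Verzelen (2010).

Put $t=2^{1/2}\mu_0/(n\nu)$. With independent Brownian motions $\mathsf B_k$, draw
$$m(\mathbf x)=t^{1/2}\sum_{k=1}^p\Big\{\mathsf B_k(U_k)-\int_0^1\mathsf B_k(u)\,du\Big\}.$$
This Gaussian process has covariance $tW$. Let $\epsilon\mid\mathbf x\sim\mathcal N\{0,1-tW(\mathbf x,\mathbf x)\}$. Since $tW(\mathbf x,\mathbf x)\le tp/3\to0$, Assumption 1 holds and $\sigma/\nu\to1$.

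For the learner $\hat m\equiv0$ we have $\delta=m$. Under the prior, $E\|m\|_4^4=O(t^2p^2)=o(r^4)$. The Gaussian quadratic form $\theta(m)$ has mean $t\nu^2$ and variance $2t^2\mathrm{tr}(\mathcal W^4)=o(t^2\nu^4)$. Hence there are sets $\mathcal G_n$, with prior probability tending to one, on which $\|m\|_4\le r$ and $\bar\mu\to\mu_0$ uniformly.

Given the predictors, the mixture distribution of the responses is $\mathcal N(\mathbf 0,\mathbf I_n+t\mathbf A)$. Here $\mathbf A$ has zero diagonal and off-diagonal entries $W_{ij}$. Let $\gamma_1,\ldots,\gamma_n$ be the eigenvalues of $t\mathbf A$. By Assumption 2,
$$\sum_j\gamma_j^2\xrightarrow{p}2\mu_0^2,\qquad E\sum_j\gamma_j^4\lesssim t^4\{n^4\mathrm{tr}(\mathcal W^4)+n^3EW_{12}^4\}\to0 .$$
Under the null distribution, and given the predictors, the log-likelihood ratio is
$$\frac12\sum_j\Big\{\frac{\gamma_j}{1+\gamma_j}G_j^2-\log(1+\gamma_j)\Big\},$$
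with independent standard normal $G_j$. By Taylor expansion and Lyapunov's theorem, it converges to $\mathcal N(-\mu_0^2/2,\mu_0^2)$.

The Neyman–Pearson lemma and Le Cam's third lemma now bound the power against the mixture by $\Phi(\mu_0-z_\alpha)+o(1)$. The same bound must then hold for some $m\in\mathcal G_n$. ∎
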